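\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\Alt}{\operatorname{Alt}}
\newcommand{\hgt}{\operatorname{ht}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}

\title{Subexponential Nullstellensatz certificates over several prime fields for graph automorphism groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Drecun showed how to turn an individualization-refinement search into an algebraic certificate, over one prime field, that a list of automorphisms generates the automorphism group of a graph. We keep the same polynomials and the same three rules and add a fourth, which allows a derived monomial to be reused over another prime field. With this rule, every graph on $n$ vertices has a certificate of size $2^{O(n^{2/3}\log^3 n)}$, all polynomials being written out as sums of monomials in the original variables. The generators and the certificate can be found by linear algebra within the same time bound. The bound uses the classification of finite simple groups, while the soundness of a certificate does not. The new rule cannot be omitted: there are graphs for which it gives certificates of polynomial size, although a derivation by the original rules needs $2^{\Omega(n)}$ monomials over every field.
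\end{abstract}

\section{Introduction}

The \emph{automorphism group} $\Aut(G)$ of a graph $G$ consists of the permutations of its vertices that preserve adjacency. Generators of this group can be computed in quasipolynomial time \cite{Babai}, and recent preprints lower the time for the equivalent isomorphism problem to $n^{O(\log n)}$ and $n^{o(\log n)}$ \cite{HJ,Fast}. These algorithms are intricate. It is easy to check that the permutations they return are automorphisms, but not that no generator is missing.

Drecun \cite{Drecun} proposed a certificate for the latter claim which is checked by adding and multiplying polynomials and renaming variables. The claim is expressed as the infeasibility of a polynomial system $\cA(G,a_1,\dots,a_m)$. The main result, \cite[Theorem 6 and Corollary 3]{Drecun}, converts a pruned individualization-refinement tree into a derivation of $1$ from this system over $\F_p$, for a prime $p>n$. The derivation is at least as large as the tree, and such trees can be exponential \cite{NS}. The paper asks for more efficient constructions, for constructions over $\F_2$, and for lower bounds. A known obstacle is that polynomial calculus needs linear degree to prove non-isomorphism, whichever field is chosen \cite{BG15,BG17}.

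In this paper we let the field change during the derivation. A monomial takes only the values $0$ and $1$ at a permutation matrix, so its vanishing does not depend on the characteristic. We add a rule expressing this, and no new variables or axioms. We show that if a partial map does not extend to an isomorphism, then it is refuted by a sequence of Nullstellensatz identities of degree $O(n^{2/3}\log^2 n)$, each of which derives one monomial over one prime field (Theorem~\ref{thm:degree}). This gives every graph a certificate of size $2^{O(n^{2/3}\log^3 n)}$. It is also possible to stop the search of \cite{Drecun} as soon as all cells have at most $b$ vertices, at a cost of $n^{O(b^2)}$ per node (Theorem~\ref{thm:main}). In contrast, we prove that the original system needs $2^{\Omega(n)}$ monomials over every field, including $\F_2$, already on graphs with cells of at most $81$ vertices (Theorem~\ref{thm:lower}). Thus no construction within that system can reach our bounds. Our bounds concern certificates of this elementary form, and do not improve the time needed to compute $\Aut(G)$.

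Deriving monomials one after another is the idea of the monomial calculus of Berkholz and Grohe \cite{BG15}. The closest work involving several primes comes from constraint satisfaction. Lichter and Pago \cite{LP} showed that the cohomological algorithm of \'O~Conghaile \cite{OC} solves instances which mix two characteristics, and Barto, Hadek and Zhuk \cite{BHZ} solved coset constraints over the dihedral group of order eight by a relaxation over $\F_2$. A recent theorem of Zhuk (see \cite{Universal,Taylor}) solves every tractable constraint problem on $k$ elements by singleton tests with relaxations of level $\lfloor k/2\rfloor$ over prime fields. The principle that a constant level suffices for bounded cells belongs to that line of work. For cells of size $b$, however, the domain has $k=b!$ elements. We obtain degree $b^2+5b$ in this case, and then treat unrestricted graphs, for which no constant level of the cohomological test suffices \cite{Gka}. The proof also draws on Zemlyachenko's valence reduction \cite{ZKT}, the subgroup chains of \cite{FHL,Luks} and a filtration in the style of Jennings \cite{Jennings}. Individualizing vertices in order to shrink cells is also the method of \cite{SS}.

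\section{An ideal membership proof system over several fields}

In this section we recall the encoding and the rules of \cite{Drecun}, add the new rule, and isolate the derivations of bounded degree used by the construction. Logarithms are to base $2$.

\subsection{Background}

Let $G$ and $G'$ be simple graphs on $V=\{0,\dots,n-1\}$, $n\ge2$, with adjacency matrices $A$ and $A'$, and let $X=(x_{u,v})$ be a matrix of variables. The set $\cB(G,G')$ consists of the polynomials
\begin{align*}
\mathrm{Bin}_{u,v}&=x_{u,v}^2-x_{u,v}, & \mathrm{Iso}_{u,v}&=(AX-XA')_{u,v},\\
\mathrm{RowNZ}_{u;v,w}&=x_{u,v}x_{u,w}\quad(v\ne w), & \mathrm{RowS}_u&=\textstyle\sum_v x_{u,v}-1,\\
\mathrm{ColNZ}_{u,w;v}&=x_{u,v}x_{w,v}\quad(u\ne w), & \mathrm{ColS}_v&=\textstyle\sum_u x_{u,v}-1.
\end{align*}
We regard maps as sets of pairs, and write $M_\sigma=\prod_{(u,v)\in\sigma}x_{u,v}$ for $\sigma\subseteq V\times V$. For $a_1,\dots,a_m\in\Aut(G)$, let
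\[
\cA(G,a_1,\dots,a_m)=\cB(G,G)\cup\{M_a \mid a\in\langle a_1,\dots,a_m\rangle\}.
\]
Over any field, the zeros of this system are the permutation matrices of the elements of $\Aut(G)\setminus\langle a_1,\dots,a_m\rangle$. For $a\in\langle a_1,\dots,a_m\rangle$, the system is closed under the substitution $x_{u,v}\mapsto x_{a(u),v}$. These facts are proved in \cite[Theorems 4 and 5]{Drecun}.

\subsection{Proof system}

Three rules operate within a fixed field. \emph{Tautology} introduces a polynomial of the system. \emph{Ideal} passes from $f_1,\dots,f_k$ to $\sum g_if_i$ for arbitrary polynomials $g_i$. \emph{Substitution} applies to a derived polynomial a map from variables to variables which sends the system into itself.

We label each line with a prime $p$ and read it over $\F_p$. The three rules apply to lines with a common label. The only connection between labels is the following rule.
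\begin{quote}
\emph{Transfer.} From a monomial $M$ over $\F_p$, infer $M$ over $\F_q$.
\end{quote}
Here a monomial is a product of variables, possibly the empty product $1$. The \emph{size} of a derivation is the number of bits needed to write it down, with all lines and all multipliers $g_i$ expanded into monomials.

\begin{example}
The restriction to monomials is needed. At the identity matrix, $x_{0,0}+x_{1,1}$ vanishes over $\F_2$ but not over $\F_3$.
\end{example}

\begin{theorem}[Soundness]\label{thm:sound}
If $1$ is derivable from $\cA(G,a_1,\dots,a_m)$ by the four rules, then $\Aut(G)=\langle a_1,\dots,a_m\rangle$.
\end{theorem}
\begin{proof}
The zeros of the system are the same $0$--$1$ matrices over every field. By induction, each line vanishes at all of them. This is clear for Tautology and Ideal. An admissible substitution maps zeros to zeros. A monomial vanishes at a $0$--$1$ matrix exactly when one of its variables is $0$, which justifies Transfer. If $1$ is derived, there are therefore no zeros.
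\end{proof}

\subsection{Excluded monomials}

Fix $G$ and $G'$. A \emph{context} is a set $\rho\subseteq V\times V$. For a \emph{level} $d\ge3$, let $E_d(\rho)$ be the least set of monomials with the following property. A monomial $M$ belongs to $E_d(\rho)$ whenever, over $\F_p$ for some prime $p\le 2n$, there is an identity
\[
M=\sum_i g_if_i,\qquad \deg (g_if_i)\le d,
\]
in which every $f_i$ lies in $\cB(G,G')\cup\{x_{u,v}-1\mid (u,v)\in\rho\}\cup E_d(\rho)$.

The members of $E_d(\rho)$ are \emph{excluded}, and so is a set $\sigma$ with $M_\sigma\in E_d(\rho)$. The context \emph{survives} level $d$ if $1\notin E_d(\rho)$. The set $E_d(\rho)$ grows with $d$ and with $\rho$, and contains the multiples of its members up to degree $d$. If $\beta\subseteq\rho$ and $\beta\cup\sigma$ is excluded, then $\sigma$ is excluded. A surviving context is a partial injection. A context contained in an isomorphism survives every level, as one sees by evaluating at that isomorphism.

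\begin{lemma}\label{lem:context}
\begin{enumerate}
\item[(a)] The set $E_d(\rho)$ can be computed in time $n^{O(d)}$. If it contains $1$, then a derivation of $M_\rho$ from $\cB(G,G')$ can be found in the same time.
\item[(b)] If $1\in E_d(\rho\cup\tau)$, then $M_\tau\in E_{d+|\tau|}(\rho)$.
\item[(c)] If $B\subseteq V$ and $\rho$ survives level $d+|B|$, then $\rho\cup\beta$ survives level $d$ for some map $\beta:B\to V$.
\end{enumerate}
\end{lemma}
\begin{proof}
There are $n^{O(d)}$ monomials of degree at most $d$, and testing whether one of them can be added means solving a linear system for each prime. For $(u,v)\in\rho$, the polynomial $M_\rho(x_{u,v}-1)$ is a multiple of $\mathrm{Bin}_{u,v}$. Multiplying all identities by $M_\rho$ therefore turns them into Ideal steps linked by Transfer. This proves (a), and multiplying by $M_\tau$ instead proves (b). If (c) failed, all $M_\beta$ would lie in $E_{d+|B|}(\rho)$ by (b). Their sum is $\prod_{u\in B}(1+\mathrm{RowS}_u)$, so $1$ would lie there too.
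\end{proof}

We refer to an application of (c) as \emph{fixing} $B$. The next lemma lists the ways in which we exclude monomials.

\begin{lemma}\label{lem:exclude}
The following hold in every context, at level $d$.
\begin{enumerate}
\item[(a)] Let $\sigma$ be a partial map with $|\sigma|\le d$, and let $p\le2n$ be prime. Consider the indicator of $\sigma\subseteq g$ as an $\F_p$-valued function of an arbitrary map $g:V\to V$. Suppose it is a sum of functions, each of which depends only on $g|_U$ for some set $U$ with $|U|\le d$, and vanishes unless $g|_U$ contains an excluded map. Then $\sigma$ is excluded.
\item[(b)] If $A_{u,u'}\ne A'_{v,v'}$, then $x_{u,v}x_{u',v'}$ is excluded.
\item[(c)] Let $M$ be a monomial of degree less than $d$, and let $U,U'\subseteq V$ have different sizes. Suppose $Mx_{u,v}$ is excluded whenever exactly one of $u\in U$ and $v\in U'$ holds. Then $M$ is excluded.
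\end{enumerate}
\end{lemma}
\begin{proof}
(a) Each summand is represented by a linear combination of excluded monomials $M_\tau$ with $\tau:U\to V$. Subtracting these from $M_\sigma$ leaves a polynomial of degree at most $d$ which vanishes at the matrix of every map. Eliminate the variables $x_{u,0}$ using RowS, and reduce using Bin and RowNZ. The degree never increases, and the remainder is a combination of monomials $M_\tau$ for partial maps $\tau$ avoiding the value $0$. If it were nonzero, a minimal $\tau$ occurring in it, extended by zeros, would be a map at which it does not vanish.

(b) Using Bin, RowNZ and ColNZ, the cubic $x_{u,v}x_{u',v'}\mathrm{Iso}_{u,v'}$ reduces to $(A_{u,u'}-A'_{v,v'})x_{u,v}x_{u',v'}$.

(c) The polynomial $M(\sum_{v\in U'}\mathrm{ColS}_v-\sum_{u\in U}\mathrm{RowS}_u)$ equals $(|U|-|U'|)M$ plus a combination of excluded monomials. Take a prime $n<p\le 2n$ and divide. This is the counting step of \cite{Drecun}.
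\end{proof}

By (a), a partial map is excluded if all its extensions to some set of at most $d$ vertices are excluded. We use this without further comment.

\section{Constructing the certificate of infeasibility}

In this section we show that a context which survives a sufficiently high level extends to an isomorphism, and we derive the certificate from this. The graph is cut into pieces, each carrying a permutation group. Constraints between pieces are then reduced to constraints in $p$-groups, which are handled over $\F_p$. The groups appear only in the analysis.

\subsection{Notation and definitions}

Permutations act on the left. For $L\le\Sym(D)$, the pointwise stabilizer of $B\subseteq D$ is $L_{(B)}$. For a set of maps $\Lambda$, the set of their restrictions to $U$ is $\Lambda|_U$. A \emph{coset on} $D\subseteq V$ is a set $\gamma L$, where $\gamma:D\to V$ is injective and $L\le\Sym(D)$. We call $L$ its group and $\gamma(D)$ its image.

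A set of maps $\Lambda$ is \emph{enforced on} $U$ if every map $U\to V$ outside $\Lambda|_U$ is excluded. We use this only for $|U|\le d$, and then $\Lambda$ is also enforced on the subsets of $U$. Taking the empty subset shows that, in a surviving context, an enforced set is nonempty.

Given a partial injection $\rho$, assign to each pair $(u,v)\in\rho$ its own color, placed on $u$ in $G$ and on $v$ in $G'$. Give all other vertices one further color. \emph{Refinement} repeatedly appends to the color of each vertex the multiset of the colors of its neighbors, in both graphs at once, until no class splits. The final classes in $G$ are the \emph{cells}, and they depend only on $G$ and the domain of $\rho$. The next lemma is a form of \cite[Lemma 4]{Drecun}.

\begin{lemma}\label{lem:refine}
If $u$ in $G$ and $v$ in $G'$ receive different colors, then $x_{u,v}\in E_3(\rho)$. If $\rho$ survives level $3$, each color occurs equally often in the two graphs.
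\end{lemma}
\begin{proof}
For the initial colors use RowNZ and ColNZ. Suppose $u$ and $v$ are first separated because the sets $U$ and $U'$ of their neighbors of some color differ in size. If exactly one of $u'\in U$ and $v'\in U'$ holds, then $x_{u,v}x_{u',v'}$ is excluded, by induction or by Lemma~\ref{lem:exclude}(b). Apply Lemma~\ref{lem:exclude}(c) with $M=x_{u,v}$. The second claim is the case $M=1$.
\end{proof}

For $n\ge8$ we use the parameters
\begin{equation}\label{eq:par}
\ell=\lceil\log n\rceil,\qquad \theta=\max\{4,\lceil n^{1/3}/\ell\rceil\},\qquad b=3\ell^2\theta,\qquad R=\lceil n\ell/\theta\rceil.
\end{equation}
Both $b^2$ and $R$ are $O(n^{2/3}\log^2n)$. Where stated, $b$ is instead an arbitrary positive integer.

\subsection{Lemmas on permutation groups}

The first lemma is a Nullstellensatz for $p$-groups. Its bound depends on the sizes of the orbits, and not on the orders of the groups. It is proved in Appendix~\ref{app:pgroup}.

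\begin{lemma}\label{lem:pgroup}
Let $b\ge1$ be arbitrary, let $\mathcal O$ be a family of disjoint sets of size at most $b$, and let $\Gamma=\prod_{O\in\mathcal O}\Gamma_O$ with $p$-groups $\Gamma_O\le\Sym(O)$. For each $j$, let $U_j$ be a union of members of $\mathcal O$ and let $\Lambda_j$ be a left coset of a subgroup of $\Gamma|_{U_j}$. Suppose no $g\in\Gamma$ satisfies $g|_{U_j}\in\Lambda_j$ for all $j$. Then the constant function $1:\Gamma\to\F_p$ is a sum of products $f'f$ such that
\begin{itemize}
\item $f'$ depends on fewer than $b$ of the restrictions $g|_O$, and
\item for some $j$, $f$ depends only on $g|_{U_j}$ and vanishes when $g|_{U_j}\in\Lambda_j$.
\end{itemize}
\end{lemma}

The second lemma reduces an arbitrary group to $p$-groups, by maps which look at one invariant set at a time.

\begin{lemma}\label{lem:sylow}
Let $H\le\Sym(\Omega)$ and let $\mathcal O$ be a partition of $\Omega$ into $H$-invariant sets. For the primes $p\le|\Omega|$ there are $p$-subgroups $P_p\le H$ and maps $\pi_{p,O}:H|_O\to P_p|_O$ with the following properties, where $\pi_p$ applies $\pi_{p,O}$ on each $O\in\mathcal O$.
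\begin{enumerate}
\item[(a)] $\pi_p(H)\subseteq P_p$, and $\pi_{p,O}$ is the identity on $P_p|_O$.
\item[(b)] Let $\sigma$ be a map on a union $W$ of members of $\mathcal O$. If $\sigma|_{O_1\cup O_2}\in H|_{O_1\cup O_2}$ for all members $O_1,O_2\subseteq W$, and $\pi_p(\sigma)\in P_p|_W$ for all $p$, then $\sigma\in H|_W$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose first that $H$ is solvable. By Hall's theorem \cite{Hall} it has pairwise permutable Sylow subgroups $P_p$, so that $H=P_2P_3P_5\cdots$. The product map $\prod_pP_p|_O\to H|_O$ is surjective. Since $P_p|_O$ is a Sylow subgroup of $H|_O$, it is bijective. Let $\pi_{p,O}$ be the $p$-th component of its inverse. Then (a) holds. In (b), if $\pi_p(\sigma)=y_p|_W$ with $y_p\in P_p$, then $\sigma=(y_2y_3y_5\cdots)|_W$.

For nonsolvable $H$ we use induction on $|H|$. Let $Y$ be minimal among the nonsolvable normal subgroups of $H$, and let $Z$ be the largest solvable normal subgroup of $Y$. Let $Q/Z$ be a nontrivial Sylow subgroup of $Y/Z$, and let $H_1$ be the normalizer of $Q$ in $H$. Since $Q$ is solvable and larger than $Z$, we have $H_1\ne H$. The Frattini argument gives $H=YH_1$. Choose a left transversal $T\subseteq Y$ of $H_1$ containing $1$, and write each $g\in H$ as $g=th$ with $t\in T$ and $h\in H_1$.

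We claim that $g|_O$ determines $h|_O$. If $Y$ fixes $O$ pointwise, the two are equal. Otherwise $H_{(O)}\cap Y$ is a normal subgroup of $H$ properly contained in $Y$, so it lies in $Z$. Then $[H_{(O)},Q]\le Z$, and hence $H_{(O)}\le H_1$. In this case $g|_O$ determines $t$, and with it $h|_O$.

Write $h|_O=\eta_O(g|_O)$. Take the subgroups $P_p$ given by induction for $H_1$, and compose the corresponding maps with $\eta_O$. As $\eta_O$ is the identity on $H_1|_O$, (a) holds. For $\sigma$ as in (b), induction gives $\eta(\sigma)=h|_W$ for some $h\in H_1$. Each $O\subseteq W$ moved by $Y$ determines an element $t\in T$ from $\sigma|_O$. By the hypothesis on pairs, these elements coincide. Thus $\sigma=(th)|_W$, where $t=1$ if there is no such $O$.
\end{proof}

We next describe the orbits which cannot be broken up cheaply. A group is \emph{$\theta$-bounded} if no $\Alt(k)$ with $k>\theta$ is a quotient of one of its subgroups. Since $\theta\ge4$, this property passes to subgroups, quotients and extensions. A transitive group $L\le\Sym(C)$ is \emph{reducible} if there is a set $B\subseteq C$ with $|B|\le|C|/\theta$ such that all orbits of $L_{(B)}$ have size at most $|C|/2$. It is \emph{tame} if $|C|\le b$, or if $|C|\le\ell\theta^2$ and $L$ has a normal subgroup $N$ such that
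\begin{enumerate}
\item[(T1)] $L/N$ has a unique minimal normal subgroup $S$, which is nonabelian and has a complement;
\item[(T2)] every orbit of $N$ has size at most $b/|L/N:S|$;
\item[(T3)] $L_{(B)}\le N$ for some $B\subseteq C$ with $|B|\le\ell\theta$.
\end{enumerate}

The next two lemmas contain our only uses of the classification of finite simple groups.

\begin{lemma}\label{lem:tame}
A $\theta$-bounded transitive group $L$ on $C\subseteq V$ is reducible or tame.
\end{lemma}
\begin{proof}
Assume that $|C|>1$ and that $L$ is not reducible. Let $N$ be the kernel of the action on a system of $e\ge2$ maximal blocks, so that $L/N$ is primitive. If $L/N$ has a base of size $\beta$, one point from each block of the base gives a set $B$ with $L_{(B)}\le N$. Hence $|C|<\beta\theta$. We may always take $\beta\le\log|L/N|$.

By a theorem of Liebeck \cite{Liebeck}, a primitive group of degree $e$ either has a base of size less than $9\log e$, or lies between $\Alt(k)^m$ and $\Sym(k)\wr\Sym(m)$, acting on $m$-tuples of $r$-subsets of a $k$-set. In the first case $|C|<9\ell\theta\le b$. In the second case $k^m\le e\le n$. If $k<\max\{5,2m\}$, then $k\le2\ell$ and $\log|L/N|\le km\log k+m\log m\le3\ell^2$, so again $|C|\le b$.

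Let $k\ge\max\{5,2m\}$. Then $k\le\theta$ and $|L/N|\le k^{(k-1)m}m^m\le n^k$. This gives (T3) and $|C|<k\ell\theta\le\ell\theta^2$. By primitivity, the factors of $S=\Alt(k)^m$ are permuted transitively. The centralizer of $S$ in the wreath product is trivial, and the intersection of $L/N$ with $\langle(1\,2)\rangle\wr\Sym(m)$ is a complement to $S$. This proves (T1). Finally, $|L/N:S|\le2^mm!\le2k^{m-1}$, and the orbits of $N$ have size at most $|C|/e\le\ell\theta/k^{m-1}$. This proves (T2).
\end{proof}

\begin{lemma}\label{lem:chief}
A chief series of a transitive group of degree $c$ has at most $3\log c$ nonabelian factors.
\end{lemma}
\begin{proof}
Take a maximal chain of block systems, starting from the singletons, and refine the series of their kernels $N_0\le N_1\le\cdots$ to a chief series. The stabilizer of a block of the $i$-th system induces a primitive group $P$, of degree $e_i$ say, on the blocks of the previous system inside it. Let $Z$ be the kernel of $N_i$ in this action. Then $N_i/Z$ is a normal subgroup of $P$, and the conjugates of $Z$ intersect in $N_{i-1}$.

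Let $Y/Y'$ be a nonabelian chief factor between $N_{i-1}$ and $N_i$. If $YZ=Y'Z$, then $Y\cap Z$ and all its conjugates map onto $Y/Y'$. If two normal subgroups of $Y$ map onto this perfect group, so does their intersection, which contains their commutator. It would follow that $N_{i-1}$ maps onto $Y/Y'$, which is false. So $YZ\ne Y'Z$, and the number of such factors is at most the composition length of $P$. A primitive group of degree $e_i$ has composition length at most $\frac83\log e_i$ \cite{GPRV}. As $\prod e_i=c$, the bound follows. By the Jordan--H\"older theorem it holds for every chief series.
\end{proof}

\subsection{Propagating constraints}

A \emph{system of pieces} is a family of disjoint sets $C\subseteq V$, each with a coset $\Lambda_C$ which is enforced on $C$ and has a transitive group $L_C$. The images of these cosets must be disjoint. We write $\Omega$ for the union of the pieces. The two lemmas below hold in either of the following settings.
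\begin{enumerate}
\item[(S1)] The parameters are those of (\ref{eq:par}), all $L_C$ are tame, $s=6\ell+2$ and $d\ge3b^2$.
\item[(S2)] The integer $b\ge1$ is arbitrary, all pieces have at most $b$ vertices, $s=2$ and $d\ge b^2+5b$.
\end{enumerate}

\begin{lemma}\label{lem:lift}
Let $\gamma K$ be a coset on $\Omega$ with $K\le\prod_CL_C$ and $K|_C=L_C$ for every piece $C$. Suppose $K$ contains every element of $\prod_CL_C$ which agrees with some element of $K$ on each union of at most two pieces. If $\gamma K$ is enforced on all unions of at most $s$ pieces, then it is enforced on all unions of at most $s+2$ pieces.
\end{lemma}
\begin{proof}
We only use Lemma~\ref{lem:exclude}(a), which is unaffected by renaming the values of maps. So we may assume that $\gamma$ is the inclusion. Call a piece \emph{large} if it has more than $b$ vertices.

(1) \emph{A subgroup with small orbits.} If no piece is large, put $H=K$, $h=g$ and $\hat U=U$ in what follows, and go to (2). Otherwise pull back to $K$ the subgroup $N$ of each large piece. Let $N_1,\dots,N_r$ be the distinct subgroups obtained, and let $S_j$ be the minimal normal subgroup of $K/N_j$. By (T3), the coset $gN_j$ is determined by $g|_{B_j}$, for a set $B_j$ of at most $\ell\theta$ vertices in one piece.

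Let $Y_j$ be minimal among the normal subgroups of $K$ not contained in $N_j$. Its image in $K/N_j$ contains $S_j$. For every normal subgroup $N$ of $K$,
\begin{equation}\label{eq:dich}
N\le N_j\quad\text{or}\quad Y_j\le N.
\end{equation}
Indeed, if $N\not\le N_j$, then the image of $[Y_j,N]$ contains $[S_j,S_j]=S_j$, so $Y_j=[Y_j,N]\le N$. By (\ref{eq:dich}), $Y_i=Y_j$ implies $N_i=N_j$. Number the $Y_j$ by nondecreasing order. If $i\ne j$ and $Y_i\not\le N_j$, then $Y_j<Y_i$, and so $j<i$.

Let $H_j/N_j$ be a complement to $S_j$, and put $H=\bigcap_jH_j$. By (T2), all orbits of $H$ have size at most $b$. Since $K=Y_jH_j$, there is a left transversal $T_j\subseteq Y_j$ of $H_j$ in $K$. Given $g\in K$, choose $t_j\in T_j$ for $j=r,\dots,1$ so that $t_j^{-1}\cdots t_r^{-1}g\in H_j$. As $t_i\in N_j$ for $i<j$, we obtain
\[
g=t_r\cdots t_1h,\qquad h\in H.
\]
The element $t_j$ depends only on $gN_j$ and on those $t_i$ with $Y_i>Y_j$. It is therefore determined by the values of $g$ on $\bigcup\{B_i\mid Y_i\ge Y_j\}$.

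For $U\subseteq\Omega$, let $\hat U$ be the union of $U$ and all $B_j$ such that $Y_j$ acts nontrivially on a piece meeting $U$. Then $g|_{\hat U}$ determines $h|_U$. If $Y_j$ acts nontrivially on a piece $C$, then $K_{(C)}\le N_j$ by (\ref{eq:dich}), so $S_j$ is a chief factor of $L_C$. These factors have distinct centralizers $N_j$ in $K$, so by Lemma~\ref{lem:chief} there are at most $3\ell$ of them. Thus $\hat C$ meets at most $3\ell+1$ pieces, and $|\hat U|\le|U|+b$ for $U\subseteq C$.

(2) \emph{Choosing the prime.} Apply Lemma~\ref{lem:sylow} to $H$ and its orbits. Let $W$ be a union of at most $s+2$ pieces. It suffices to exclude every $\sigma:\hat W\to V$ with $\sigma|_W\notin K|_W$. For any pieces $C_1,C_2$, the set $\hat C_1\cup\hat C_2$ meets at most $s$ pieces, so $K$ is enforced on it. We may therefore assume that $\sigma$ agrees on $\hat C_1\cup\hat C_2$ with an element of $K$ whenever $C_1,C_2\subseteq W$.

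Then $\sigma$ determines $t_j$ for every $Y_j$ which moves $W$. Put $t_j=1$ for the other $j$. We get $\sigma|_W=t_r\cdots t_1\sigma_0$, where $\sigma_0$ agrees with an element of $H$ on any two $H$-orbits in $W$. Since $\sigma|_W\notin K|_W$, we have $\sigma_0\notin H|_W$. By Lemma~\ref{lem:sylow}(b), there is a prime $p\le n$ with $\pi_p(\sigma_0)\notin P_p|_W$.

(3) \emph{The identity.} Let $\Gamma=\prod_OP_p|_O$, the product being over the orbits of $H$. Impose on $y\in\Gamma$ the constraints
\[
y|_{C_1\cup C_2}\in P_p|_{C_1\cup C_2}\quad\text{for all pieces }C_1,C_2,\qquad y|_W=\pi_p(\sigma_0).
\]
The first family implies $y\in K$. It also implies $y\in H$, because membership in each $H_j$ is decided on a single piece. Hence it implies $y=\pi_p(y)\in P_p$, and the constraints have no common solution. Lemma~\ref{lem:pgroup} gives an identity $1=\sum f'f$ on $\Gamma$.

For an arbitrary map $g:V\to V$, define $\psi(g)\in\Gamma$ orbit by orbit. If $g|_{\hat O}\in K|_{\hat O}$, it determines $h|_O$, and we put $\psi(g)|_O=\pi_{p,O}(h|_O)$. Otherwise $\psi(g)|_O$ is the identity. Substitute $y=\psi(g)$ into the identity and multiply by the indicator of $\sigma\subseteq g$. The terms belonging to the constraint on $W$ become zero. A term belonging to $C_1,C_2$ vanishes unless the restriction of $g$ to $\hat C_1\cup\hat C_2$ is excluded.

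It remains to count the vertices on which a term depends. In (S1), each $\hat C$ has at most $2b+\ell\theta^2$ vertices, so the count is at most
\[
2b\cdot b+(s+4)(2b+\ell\theta^2)\le 2b^2+16\ell b+8\ell^2\theta^2\le3b^2.
\]
In (S2), it is at most $(b-1)b+2b+4b=b^2+5b$. Lemma~\ref{lem:exclude}(a) now excludes $\sigma$.
\end{proof}

\begin{lemma}\label{lem:chain}
Suppose the context survives level $d$. Then either some map $g:\Omega\to V$ with $g|_C\in\Lambda_C$ for all $C$ preserves adjacency and non-adjacency, or for some piece $C$ a coset properly contained in $\Lambda_C$ is enforced on $C$.
\end{lemma}
\begin{proof}
List the unions of at most two pieces as $W_1,W_2,\dots$. Let $\Lambda_i$ consist of the maps in $\prod_C\Lambda_C$ which preserve adjacency and non-adjacency within each of $W_1,\dots,W_i$. Assume that the second alternative fails. We show by induction that $\Lambda_i$ is enforced on every union $U$ of at most $s$ pieces. The last $\Lambda_i$ is then nonempty, as required.

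The claim is clear for $i=0$. If it holds for $i$, then $\Lambda_i$ is nonempty. It is a coset whose group consists of the elements of $\prod_CL_C$ preserving the subgraphs induced on $W_1,\dots,W_i$, and our assumption gives $\Lambda_i|_C=\Lambda_C$ for all $C$. By Lemma~\ref{lem:lift}, $\Lambda_i$ is enforced on $U\cup W_{i+1}$. Consider a map on $U$ outside $\Lambda_{i+1}|_U$. Each of its extensions to $U\cup W_{i+1}$ either lies outside $\Lambda_i|_{U\cup W_{i+1}}$ or is excluded by Lemma~\ref{lem:exclude}(b). So the map is excluded.
\end{proof}

\subsection{Certificate construction}

\begin{theorem}\label{thm:degree}
Let $G$ and $G'$ be graphs on $n$ vertices.
\begin{enumerate}
\item[(a)] There is a level $d^*=O(n^{2/3}\log^2n)$, depending only on $n$, such that every context which survives level $d^*$ extends to an isomorphism from $G$ to $G'$.
\item[(b)] For any $b\ge1$, level $b^2+5b$ suffices for contexts whose cells have at most $b$ vertices.
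\end{enumerate}
\end{theorem}
\begin{proof}
We begin with (b). Take the cells as pieces, and let $\Lambda_C$ be the set of all bijections from $C$ to the class of the same color in $G'$. By Lemma~\ref{lem:refine} and ColNZ, this is a system of pieces. Apply Lemma~\ref{lem:chain} in setting (S2). Whenever it returns a smaller coset, split the piece into the orbits of the group of that coset, and give them the restricted cosets. Each time, either the number of pieces grows, or it stays the same and a coset shrinks. So the first alternative eventually occurs. The resulting isomorphism preserves colors, and hence extends the context.

For (a) we may assume $n\ge8$, by (b). Use the parameters (\ref{eq:par}), and put
\[
d=3b^2+R,\qquad d^*=d+R+1+\lfloor n/\theta\rfloor.
\]
Let $\rho$ survive level $d^*$.

(1) \emph{Reducing the valence.} Start with $B=\emptyset$, and consider the cells of $G$ when $B$ and the domain of $\rho$ are individualized. While some vertex $u$ has more than $\theta$ neighbors and more than $\theta$ non-neighbors in one cell, add $u$ to $B$. To count the steps, keep an auxiliary partition, initially $\{V\}$, and at each step split the part containing that cell according to adjacency to $u$. Its parts are always unions of cells and have more than $\theta$ vertices. Hence $|B|\le n/\theta$. Fixing $B$ gives a context $\rho_1\supseteq\rho$ which survives level $d+R+1$. From now on, colors are those given by $\rho_1$.

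For each pair of colors, equal or not, exchange edges and non-edges between the two classes if a vertex of one is adjacent to more than half of the other. By Lemma~\ref{lem:refine}, the same pairs are affected in $G$ and in $G'$. Call the resulting graphs $F$ and $F'$. In both, a vertex has at most $\theta$ neighbors of each color, and its degree is the same function of its color. A color-preserving partial injection is a partial isomorphism from $G$ to $G'$ exactly when it is one from $F$ to $F'$.

The \emph{type} of a vertex is the isomorphism class of its colored component in $F$ or $F'$, rooted at that vertex. In steps (2)--(4) we prove the following claim.
\begin{quote}
If $\rho_1\cup\{(u_0,v_0)\}$ survives level $d+R$, then $u_0$ and $v_0$ have the same type.
\end{quote}
Given the claim, Lemma~\ref{lem:context}(b) shows that $x_{u,v}\in E_{d+R+1}(\rho_1)$ whenever the types of $u$ and $v$ differ. By Lemma~\ref{lem:exclude}(c), each type occurs equally often in $F$ and $F'$. The components can then be matched by color-preserving isomorphisms, which proves (a).

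To prove the claim, we cover the component $V_0$ of $u_0$ by pieces whose cosets preserve colors and whose groups are $\theta$-bounded and tame. Exclusion refers to level $d$. We fix at most $R$ further vertices in total, so by Lemma~\ref{lem:context}(c) the context can be kept surviving level $d$ throughout. Let $c=\max\{b,\ell\theta^2\}$, which bounds the size of a tame piece, and note that $R+2c<d$.

(2) \emph{Cutting a coset into pieces.} Let $\Lambda$ be a coset on a set $D$, with a $\theta$-bounded group $L$, which is enforced on all subsets of $D$ of size at most $R+c$. Start with $B=\emptyset$. While $L_{(B)}$ induces a reducible group on one of its orbits, add to $B$ a set witnessing this. Charge $1/\theta$ to each vertex of that orbit. A vertex is charged only when its orbit is at least halved. So if $C(u)$ denotes the final orbit of $u$,
\begin{equation}\label{eq:charge}
|B|\le\frac1\theta\sum_{u\in D}\log\frac{|D|}{|C(u)|}.
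\end{equation}
Fix $B$, obtaining $\beta$. Since $\beta$ is not excluded, $\Lambda_\beta=\{g\in\Lambda\mid\beta\subseteq g\}$ is a coset with group $L_{(B)}$. Each orbit $C$ of $L_{(B)}$ becomes a piece with the coset $\Lambda_\beta|_C$. Its group is tame by Lemma~\ref{lem:tame}. Its coset is enforced in the new context, because $\Lambda$ is enforced on $B\cup C$.

We apply this operation only to a set not yet covered or to an existing piece. The bounds (\ref{eq:charge}) therefore telescope, and all applications together fix at most $n\ell/\theta\le R$ vertices.

(3) \emph{Covering the component.} The vertices $u_0$ and $v_0$ have the same color by Lemma~\ref{lem:refine}. Start with the piece $\{u_0\}$ and the single map $u_0\mapsto v_0$. Let $\Omega$ be the union of the current pieces and $\Omega'$ the union of their images. If exactly one of $u\in\Omega$ and $v\in\Omega'$ holds, then $x_{u,v}$ is excluded. For $u\in\Omega$ this is enforcement. For $v\in\Omega'$, extend the map to the piece whose image contains $v$, and use enforcement and ColNZ.

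If $\Omega\ne V_0$, choose a piece $C$, with image $C'$, which has an $F$-neighbor outside $\Omega$. Let $D$ be the set of all such neighbors, and let $D'$ be the set of $F'$-neighbors of $C'$ outside $\Omega'$. For $\tau\in\Lambda_C$, a color $\kappa$ and a nonempty set $I\subseteq C$, define two sets:
\begin{itemize}
\item $D_{\kappa,I}$ consists of the vertices of $D$ of color $\kappa$ whose set of $F$-neighbors in $C$ is $I$;
\item $D^\tau_{\kappa,I}$ consists of the vertices of $D'$ of color $\kappa$ whose set of $F'$-neighbors in $C'$ is $\tau(I)$.
\end{itemize}
Let $\Lambda$ be the set of bijections $\delta:D\to D'$ which, for some $\tau\in\Lambda_C$, map every $D_{\kappa,I}$ onto $D^\tau_{\kappa,I}$.

We show that $\Lambda$ is enforced on each $U\subseteq D$ with $|U|\le R+c$. Let $\sigma:U\to V$ lie outside $\Lambda|_U$. It suffices to exclude $\sigma\cup\tau$ for each $\tau\in\Lambda_C$. The monomial $M_\tau x_{u,v}$ is excluded whenever exactly one of $u\in D_{\kappa,I}$ and $v\in D^\tau_{\kappa,I}$ holds. This follows from the observation on $\Omega$ and $\Omega'$, Lemma~\ref{lem:refine} and Lemma~\ref{lem:exclude}(b). If some two corresponding sets differ in size, Lemma~\ref{lem:exclude}(c) excludes $\tau$. Otherwise $\sigma$ is not injective or does not respect these sets, since it does not extend to a member of $\Lambda$. In both cases $\sigma\cup\tau$ is excluded.

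In particular $\Lambda$ is nonempty. The admissible pairs $(\tau,\delta)$ form a coset of a group which is an extension of $\prod\Sym(D_{\kappa,I})$ by a subgroup of $L_C$. Since $|D_{\kappa,I}|\le\theta$, this group is $\theta$-bounded. So $\Lambda$ is a coset with a $\theta$-bounded group, and we cut it into pieces by (2). Repeat until $\Omega=V_0$.

(4) \emph{Finding the isomorphism.} Apply Lemma~\ref{lem:chain} in setting (S1). Whenever it returns a smaller coset, cut that coset into pieces by (2) and apply the lemma again. As in (b), this terminates. We obtain a color-preserving embedding of the component $V_0$ into $F'$, as an induced subgraph, with $u_0\mapsto v_0$. Colors determine degrees, so its image is a whole component. This proves the claim.
\end{proof}

We can now state the main result. In the search tree of \cite{Drecun}, each node $\nu$ carries the partial map $\rho_\nu$ formed by its individualizations, and the monomial derived for the node is $M_{\rho_\nu}$.

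\begin{theorem}\label{thm:main}
Let $G$ be a graph on $n$ vertices, and allow the Transfer rule.
\begin{enumerate}
\item[(a)] A deterministic algorithm computes generators $a_1,\dots,a_m$ of $\Aut(G)$ and a derivation of $1$ from $\cA(G,a_1,\dots,a_m)$. Its running time and the size of the derivation are $2^{O(n^{2/3}\log^3n)}$.
\item[(b)] Let $b\ge1$. In a pruned search tree of \cite{Drecun} for $G$, delete the proper descendants of every node whose cells have at most $b$ vertices, and suppose $t$ nodes remain. Then there are such generators and such a derivation of size $t\,n^{O(b^2)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $G'=G$. Let $\rho$ be a context and $d$ a level such that every context containing $\rho$ which survives level $d$ extends to an automorphism. We derive $M_\rho$ in time $n^{O(d)}$, adding each automorphism that we use to the list $a_1,\dots,a_m$.

By Lemma~\ref{lem:context}(a), we can decide whether a context containing $\rho$ extends to an automorphism, and derive its monomial if it does not. If it does, we find such an automorphism by adding one pair at a time. So assume $\rho\subseteq g\in\Aut(G)$, and choose a chain $\rho=\rho_0\subset\dots\subset\rho_k=g$ with $\rho_{i+1}=\rho_i\cup\{(u_i,v_i)\}$. The monomial $M_g$ is given by Tautology.

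Suppose $M_{\rho_{i+1}}$ has been derived, and let $u\in V$. If $\rho_i\cup\{(u,v_i)\}$ does not extend to an automorphism, we derive $M_{\rho_i}x_{u,v_i}$ as above. If it extends to $g'$, then $a=(g')^{-1}g$ fixes the domain of $\rho_i$ pointwise and sends $u_i$ to $u$. Substitution by $a$ turns $M_{\rho_{i+1}}$ into $M_{\rho_i}x_{u,v_i}$. Transfer these $n$ monomials to one field, and apply the Ideal rule:
\[
M_{\rho_i}=\sum_uM_{\rho_i}x_{u,v_i}-M_{\rho_i}\mathrm{ColS}_{v_i}.
\]
We reach $M_\rho$ after polynomially many uses of Lemma~\ref{lem:context}(a).

For (a), take $\rho=\emptyset$ and $d=d^*$ from Theorem~\ref{thm:degree}. For (b), take $\rho=\rho_\nu$ and $d=b^2+5b$ at each node where refinement succeeds with cells of size at most $b$. This is allowed, since enlarging the context only refines the cells. The other nodes are roots of pruned subtrees, leaves where refinement fails, and inner nodes. Their monomials are derived in cases (2), (3) and (4) of the proof of \cite[Theorem 6]{Drecun}, with polynomial size per node, once the pruning automorphisms are added to the list. In both parts, the listed automorphisms generate $\Aut(G)$ by Theorem~\ref{thm:sound}.
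\end{proof}

Every Substitution step and every axiom $M_a$ in these derivations refers to a listed automorphism. A verifier therefore needs no group membership test, and runs in time polynomial in $n$ and the size of the derivation.

\section{A lower bound over a single field}

In this section we show that Theorem~\ref{thm:main} fails without Transfer. The graphs are variants of the multipedes of \cite{NS}. We use the binomial method of \cite{BGIP,BI}, and pass from degree to size through small color classes as in \cite{GGPP}. Rigid graphs were used against the symmetry rule of resolution in \cite{TW}.

\begin{lemma}\label{lem:system}
There is $\varepsilon>0$ such that, for $q\in\{2,3\}$ and all large $N$, some system of $8N$ homogeneous linear equations in $y_1,\dots,y_N$ over $\F_q$ has the following properties. Each equation involves at most five variables. The only solution is zero. A linear combination with exactly $t\le\varepsilon N$ nonzero multipliers involves at least $3t/2$ variables.
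\end{lemma}
\begin{proof}
For each $i$, take eight equations $y_i=(y_{r_1}+y_{r_2})-(y_{r_3}+y_{r_4})$, with all indices $r$ independent and uniform. The difference of two independent, identically distributed values equals a given nonzero value with probability at most $1/2$, since by the Cauchy--Schwarz inequality it is at least as likely to be zero. So if $y$ has $t$ nonzero entries and $y_i\ne0$, an equation for $i$ holds with probability at most $\min\{1/2,4t/N\}$. The expected number of nonzero solutions is at most
\[
\sum_{t\ge1}(2eN/t)^t(2^{-7}\cdot4t/N)^t=\sum_{t\ge1}(e/16)^t<1/4.
\]

Now fix $t$ equations and reveal their $4t$ random indices in turn. Each repeats one of the $t$ fixed indices or an earlier random index with probability at most $5t/N$. If there are at most $5t/4$ repeats, then at least $4t-5t/2=3t/2$ variables occur exactly once. The probability that some set of at most $\varepsilon N$ equations has more repeats is at most
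\[
\sum_{1\le t\le\varepsilon N}(8eN/t)^t\,2^{4t}(5t/N)^{5t/4}\le\sum_{t\ge1}(128e\cdot5^{5/4}\varepsilon^{1/4})^t,
\]
which is less than $1/2$ for small $\varepsilon$.
\end{proof}

\begin{theorem}\label{thm:lower}
For infinitely many $n$ there is a graph $G$ on $n$ vertices, with trivial automorphism group and with cells of at most $81$ vertices in the empty context, such that the following holds over every field. Any derivation of $1$ from $\cA(G,\mathrm{id})$ by Tautology, Ideal and Substitution has $2^{\Omega(n)}$ monomials in its lines and multipliers. With Transfer, these graphs have derivations of polynomial size.
\end{theorem}
\begin{proof}
(1) \emph{The graph.} Take the systems of Lemma~\ref{lem:system} for both $q=2$ and $q=3$. For each variable, take a cycle on $\mathbb Z_{3q}$, divided into three classes by residue modulo $3$. For each equation, take the class of all satisfying assignments to the variables it involves. Join an assignment $z$ to the vertex $3z_i$ on the cycle of each such variable $y_i$. Every equation involves between two and five variables, so all classes have between $2$ and $81$ vertices. Number the classes from $1$ to $22N$, add a path $c_0,\dots,c_{22N}$, and join $c_j$ to all of class $j$ for $j\ge1$. Finally, add an apex adjacent to the whole path. Each added vertex forms its own class. We have $n=\Theta(N)$.

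The vertex $c_0$ has degree $2$, and all other degrees are larger. Refinement singles out $c_0$, then the apex, then the vertices of the path, and so it separates all classes. An automorphism therefore rotates the cycle of each variable by some $3y_i$. Considering the images of the zero assignments shows that $y$ solves the system. So $y=0$, and the automorphism is trivial. The last assertion of the theorem is Theorem~\ref{thm:main}(b) with $b=81$ and $t=1$.

(2) \emph{Removing Substitution.} An admissible substitution preserves $M_{\mathrm{id}}$, the only axiom of degree $n$. So it sends $x_{u,u}$ to $x_{\pi u,\pi u}$ for a permutation $\pi$. By RowNZ and ColNZ, it sends two distinct variables in a common row or column to two such variables. Thus $x_{u,v}$ goes to $x_{\pi u,\pi v}$ or to $x_{\pi v,\pi u}$. The choice is the same for two off-diagonal variables in a common row or column, and hence for all of them.

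The variables of $\mathrm{Iso}_{u,v}$ are the $x_{w,v}$ with $w$ adjacent to $u$ and the $x_{u,w}$ with $w$ adjacent to $v$. Row $u$ and column $v$ are the only row and column containing at least two of them. So $\mathrm{Iso}_{u,u}$ must go to $\mathrm{Iso}_{\pi u,\pi u}$. This makes $\pi$ an automorphism, so $\pi$ is the identity. The only possible nontrivial substitution is therefore transposition. If it is admissible, we eliminate it by writing each line together with its transpose, which doubles the size.

(3) \emph{From size to degree.} Let the derivation have $S$ monomials, and choose $q\in\{2,3\}$ different from the characteristic. Set $x_{u,v}=0$ whenever $u$ and $v$ lie in different classes. Also set $x_{w,w}=0$ for one vertex $w$ on the cycle of $y_1$ in the system over $\F_q$. This removes $M_{\mathrm{id}}$, and leaves $O(n)$ variables and axioms of degree at most $2$. Splitting the Ideal steps into additions and multiplications by one variable gives a multilinear polynomial calculus refutation with $(Sn)^{O(1)}$ monomials. By \cite{IPS}, over any field, a refutation with $S'$ monomials of constant-degree axioms in $k$ Boolean variables yields one of degree $O(\sqrt{k\log S'})$. It remains to show that the degree must be $\Omega(N)$.

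(4) \emph{The degree.} Put $y_1=1$ in the system over $\F_q$. A vector $c$ of multipliers gives an equation $\langle\alpha_c,y\rangle=\beta_c$ in $y_2,\dots,y_N$. Write $|\cdot|$ for the number of nonzero entries. Then $|\alpha_c|\ge|c|/2$ whenever $|c|\le\varepsilon N$. Let $k=\lfloor\varepsilon N/8\rfloor$. For $|\alpha|,|\alpha'|\le k$, write $\alpha\sim\alpha'$ if $\alpha-\alpha'=\alpha_c$ for some $c$ with $|c|\le4k$. By the inequality, $c$ is unique. The relation is transitive, since $|c+c'|\le8k$ and $|\alpha_{c+c'}|\le2k$ imply $|c+c'|\le4k$. So it is an equivalence, and the associated values $\beta_c$ add up along it.

Adjoin a primitive $q$-th root of unity $\zeta$ to the field. The characters $\chi_\alpha(y)=\zeta^{\langle\alpha,y\rangle}$ form a basis of the functions of $y$. Let $J$ be the span of the binomials $\chi_\alpha-\zeta^{\beta_c}\chi_{\alpha'}$ for $\alpha\sim\alpha'$ as above. A combination $\sum_{|\alpha|\le k} f_\alpha\chi_\alpha$ lies in $J$ exactly when $\sum f_\alpha\zeta^{\beta_c}=0$ on each equivalence class, where $c$ relates $\alpha$ to a fixed representative. Hence $1\notin J$, and each member of $J$ is a combination of binomials in the characters occurring in it. In particular, if $f\in J$ uses only $|\alpha|\le k-5$, then its product with any function of five variables lies in $J$.

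Let $y$ act on the part of $G$ built from this system, by rotating the cycles and by adding $y$ to the assignments, and let it fix all other vertices. An assignment leaves its class if $y$ violates the equation. Replace each $x_{u,v}$ by the indicator that $y$ sends $u$ to $v$. This is a $0$--$1$ function of at most five variables, and it agrees with the restriction in (3).

Each restricted axiom concerns at most two classes. Its image $f$ depends on at most ten variables. If $y$ satisfies the at most two equations belonging to these classes, it acts as an automorphism of the subgraph they induce, and so $f(y)=0$. Thus $f$ is the average of $f\cdot(1-\zeta^{-\beta_c}\chi_{\alpha_c})$ over all combinations $c$ of those equations, and $f\in J$ for large $N$. By induction, the image of every line in a derivation of degree at most $k/5-1$ lies in $J$. Such a derivation cannot reach $1$.
\end{proof}

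The bound counts the expanded lines, which the verifier of \cite{Drecun} computes and stores. It is not a bound on a file that lists only the rule applications.

\section{Conclusions and further work}

Allowing monomials to pass between prime fields lowers the worst-case size of the certificates from at least $2^{\Omega(n)}$ to at most $2^{O(n^{2/3}\log^3n)}$, and to a polynomial for graphs with bounded cells. The verifier only has to record a modulus for each line. The construction itself consists of solving linear systems.

We have not implemented it, and computing all of $E_d(\rho)$ would be impractical. A usable prover would have to produce the identities of Lemma~\ref{lem:pgroup} directly, and only at the nodes where further branching is expensive. We also do not know whether the exponent $2/3$ is optimal. A natural next question is whether congruences modulo prime powers allow polylogarithmic degree for all graphs.

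\begin{thebibliography}{99}
\bibitem{Babai} L. Babai. Graph isomorphism in quasipolynomial time. STOC 2016.
\bibitem{BHZ} L. Barto, M. Hadek and D. Zhuk. Toward a uniform algorithm and uniform reduction for constraint problems. arXiv:2604.06335.
\bibitem{BI} E. Ben-Sasson and R. Impagliazzo. Random CNF's are hard for the polynomial calculus. \emph{Comput. Complexity} 19, 2010.
\bibitem{BG15} C. Berkholz and M. Grohe. Limitations of algebraic approaches to graph isomorphism testing. ICALP 2015.
\bibitem{BG17} C. Berkholz and M. Grohe. Linear Diophantine equations, group CSPs, and graph isomorphism. SODA 2017.
\bibitem{BGIP} S. Buss, D. Grigoriev, R. Impagliazzo and T. Pitassi. Linear gaps between degrees for the polynomial calculus modulo distinct primes. \emph{J. Comput. System Sci.} 62, 2001.
\bibitem{Drecun} I. Drecun. An algorithmic construction of Nullstellensatz certificates for graph automorphism groups. arXiv:2610.28928.
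\bibitem{FHL} M. Furst, J. Hopcroft and E. Luks. Polynomial-time algorithms for permutation groups. FOCS 1980.
\bibitem{Gka} A. Gkantzounis. Cohomological $k$-equivalence does not capture graph isomorphism. arXiv:2611.26672.
\bibitem{GPRV} S. P. Glasby, C. E. Praeger, K. Rosa and G. Verret. Bounding the composition length of primitive permutation groups and completely reducible linear groups. \emph{J. London Math. Soc.} 98, 2018.
\bibitem{GGPP} E. Gr\"adel, M. Grohe, B. Pago and W. Pakusa. A finite-model-theoretic view on propositional proof complexity. arXiv:1802.09377.
\bibitem{HJ} M. Hajiaghayi and M. JafariRaviz. Deterministic $n^{O(\log n)}$ graph isomorphism algorithm via inherited decompositions. arXiv:2611.01399.
\bibitem{Hall} P. Hall. On the Sylow systems of a soluble group. \emph{Proc. London Math. Soc.} 43, 1937.
\bibitem{IPS} R. Impagliazzo, P. Pudl\'ak and J. Sgall. Lower bounds for the polynomial calculus and the Gr\"obner basis algorithm. \emph{Comput. Complexity} 8, 1999.
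\bibitem{Jennings} S. A. Jennings. The structure of the group ring of a $p$-group over a modular field. \emph{Trans. Amer. Math. Soc.} 50, 1941.
\bibitem{LP} M. Lichter and B. Pago. Limitations of affine integer relaxations for solving constraint satisfaction problems. arXiv:2407.09097.
\bibitem{Liebeck} M. W. Liebeck. On minimal degrees and base sizes of primitive permutation groups. \emph{Arch. Math.} 43, 1984.
\bibitem{Luks} E. M. Luks. Isomorphism of graphs of bounded valence can be tested in polynomial time. \emph{J. Comput. System Sci.} 25, 1982.
\bibitem{NS} D. Neuen and P. Schweitzer. An exponential lower bound for individualization-refinement algorithms for graph isomorphism. STOC 2018.
\bibitem{OC} A. \'O Conghaile. Cohomology in constraint satisfaction and structure isomorphism. MFCS 2022.
\bibitem{SS} T. Schneider and P. Schweitzer. An upper bound on the Weisfeiler--Leman dimension. arXiv:2403.12581.
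\bibitem{TW} J. Tor\'an and F. W\"orz. Number of variables for graph differentiation and the resolution of graph isomorphism formulas. \emph{ACM Trans. Comput. Logic} 24, 2023.
\bibitem{ZKT} V. N. Zemlyachenko, N. M. Korneenko and R. I. Tyshkevich. Graph isomorphism problem. \emph{J. Soviet Math.} 29, 1985.
\bibitem{Fast} \emph{Deterministic graph isomorphism in $n^{o(\log n)}$ time.} arXiv:2612.39483.
\bibitem{Taylor} \emph{Taylor CSPs are FPT when parameterized by domain size.} arXiv:2612.43838.
\bibitem{Universal} \emph{Universal algorithms for the Constraint Satisfaction Problem.} arXiv:2612.39321.
\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:pgroup}}\label{app:pgroup}

We turn the constraints into a single equation $gv=z$ in a filtered module, and solve a triangular system whose inverse has small degree.

\begin{proof}
(1) \emph{Weights.} Choose a basis of each permutation module $\F_p^O$ in which the $p$-group $\Gamma_O$ is upper unitriangular. The matrix entry in position $(i,j)$, $i<j$, of any of these blocks is a function on $\Gamma$. Give it the \emph{weight} $j-i\le b-1$. Let $\cF_w$ be the span of the products of entries of total weight at most $w$. Thus $\cF_0$ consists of the constants, $\cF_w=0$ for $w<0$, and $\cF_w\cF_{w'}\subseteq\cF_{w+w'}$. A member of $\cF_{b-1}$ is a sum of functions, each depending on fewer than $b$ of the restrictions $g|_O$.

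The \emph{height} $\hgt(y)$ of $y\ne1$ is the least weight of a nonzero entry of $y$ above the diagonal. In each block, $(yg)_{i,j}-g_{i,j}=\sum_{k\ge i+\hgt(y)}y_{i,k}g_{k,j}$. Expanding products, we find that
\begin{equation}\label{eq:shift}
f\in\cF_w\quad\Longrightarrow\quad \bigl(g\mapsto f(yg)-f(g)\bigr)\in\cF_{w-\hgt(y)}.
\end{equation}

(2) \emph{Coordinates.} Let $\Gamma=\Gamma^0>\Gamma^1>\dots>\Gamma^r=1$ be any chain of subgroups with all indices $p$. Choose $y_k\in\Gamma^{k-1}\setminus\Gamma^k$ of the largest possible height $w_k$. Each $\Gamma^k$ is normal in $\Gamma^{k-1}$, so every $g$ has a unique expression
\[
g=y_1^{a_1}\cdots y_r^{a_r},\qquad 0\le a_k<p.
\]
We claim that $a_k\in\cF_{w_k}$, as a function of $g$.

Let $\lambda_w(g)$ be the vector of all entries of weight $w$. It is additive on the elements whose entries of smaller weight vanish. The vectors $\lambda_w(y_k)$ with $w_k=w$ are linearly independent. Indeed, take a relation with coefficients $0\le c_k<p$, and let $k_0$ be least with $c_{k_0}\ne0$. Then $\prod y_k^{c_k}$ lies in $\Gamma^{k_0-1}\setminus\Gamma^{k_0}$ and has height greater than $w$, contrary to the choice of $y_{k_0}$.

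Now expand $g$ using
\begin{equation}\label{eq:binom}
y_k^{a_k}=\sum_{i=0}^{p-1}\binom{a_k}{i}(y_k-1)^i,
\end{equation}
where $\binom ai$ is a polynomial of degree $i$ over $\F_p$. The nonzero entries of $\prod_k(y_k-1)^{i_k}$ have weight at least $\sum i_kw_k$. So the entries of
\[
\lambda_w(g)-\sum_{w_k=w}a_k\lambda_w(y_k)
\]
are polynomials in the $a_k$ with $w_k<w$, of degree at most $w$ when $a_k$ is given degree $w_k$. The claim follows from the linear independence, by induction on $w$.

(3) \emph{The module.} Write $\Lambda_j=\gamma_jL_j$. Let $\mathcal N_j$ be the space of functions in $\cF_{b-1}$ which depend only on the coset $(g|_{U_j})L_j$. This space separates those cosets. To see this, apply (2) to $\Gamma|_{U_j}$ with a chain passing through $L_j$: the coordinates belonging to the steps above $L_j$ determine the coset and are determined by it.

The group $\Gamma$ acts on the dual space $\mathcal N_j^*$ by $(y\phi)(f)=\phi(g\mapsto f(yg))$. The element $y$ sends evaluation at $g$ to evaluation at $yg$. Let $\cM=\bigoplus_j\mathcal N_j^*$. Let $v\in\cM$ consist of the evaluations at the cosets $L_j$, and let $z$ consist of the evaluations at the cosets $\Lambda_j$. The $j$-th component of $z-gv$ depends only on $g|_{U_j}$, and vanishes exactly when $g|_{U_j}\in\Lambda_j$. By hypothesis, $z\notin\Gamma v$.

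Let $\cM_w$ be the direct sum of the annihilators of the spaces $\mathcal N_j\cap\cF_{w-1}$. Then $\cM=\cM_0\supseteq\dots\supseteq\cM_b=0$, and (\ref{eq:shift}) gives
\begin{equation}\label{eq:filter}
(y-1)\cM_w\subseteq\cM_{w+\hgt(y)}.
\end{equation}
A vector in $\cM_w\setminus\cM_{w+1}$ has \emph{depth} $w$. Choose $g_0\in\Gamma$ so that $e_0=z-g_0v$ has the largest possible depth, and put $v'=g_0v$.

(4) \emph{A basis.} Let $\Gamma_w$ be the stabilizer of $v'+\cM_w$. By (\ref{eq:filter}), $\Gamma$ acts trivially on $\cM_w/\cM_{w+1}$. Hence $g\mapsto gv'-v'$ defines a homomorphism $\Gamma_w\to\cM_w/\cM_{w+1}$ with kernel $\Gamma_{w+1}$. Refine the chain $\Gamma=\Gamma_0\ge\dots\ge\Gamma_b\ge1$ to one with all indices $p$, and take $y_k$ and $a_k$ as in (2). Let $y_1,\dots,y_m$ be the elements outside the stabilizer $\Gamma_b$ of $v'$, and put $e_k=(y_k-1)v'$ for $1\le k\le m$.

Those $e_k$, $k\ge1$, which have depth $w$ give a basis of the image of the $w$-th homomorphism. If $w$ is the depth of $e_0$, then $e_0+\cM_{w+1}$ is not in this image, by the choice of $g_0$. So $e_0,e_1,\dots,e_m$ extend to a basis of $\cM$ in which each $\cM_w$ is spanned by the basis vectors of depth at least $w$.

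(5) \emph{The identity.} Telescoping and using (\ref{eq:binom}), we get
\[
gv'-v'=\sum_{k=1}^my_1^{a_1}\cdots y_{k-1}^{a_{k-1}}(y_k^{a_k}-1)v'=\sum_{k=1}^ma_kQ_k(g)e_k,
\]
where
\[
Q_k(g)=y_1^{a_1}\cdots y_{k-1}^{a_{k-1}}\sum_{i=1}^{p-1}\frac1i\binom{a_k-1}{i-1}(y_k-1)^{i-1}.
\]
By (\ref{eq:binom}), (\ref{eq:filter}) and the claim in (2), $Q_k(g)-1$ is a sum of terms $f(g)Y$. In each term, for some $w\ge1$, we have $f\in\cF_w$, and $Y$ is a fixed operator which increases depth by at least $w$.

Define a linear map $T(g)$ on $\cM$ by $T(g)e_k=Q_k(g)e_k$ for $1\le k\le m$, and let it fix all other basis vectors, including $e_0$. Then $T(g)-1$ sends a basis vector of depth $w$ to a combination of basis vectors of depths $w'>w$, with coefficients in $\cF_{w'-w}$. Sums and products of such matrices have the same form. So all entries of $T(g)^{-1}=\sum_{i<b}(1-T(g))^i$ lie in $\cF_{b-1}$.

By construction, $z-gv'=T(g)\bigl(e_0-\sum_{k=1}^ma_ke_k\bigr)$. Let $e_0^*$ be the coordinate functional of $e_0$. Applying $e_0^*T(g)^{-1}$ and replacing $g$ by $gg_0^{-1}$ gives
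\[
1=e_0^*\bigl(T(gg_0^{-1})^{-1}(z-gv)\bigr)\qquad\text{for all }g\in\Gamma.
\]
Expand $z-gv$ in bases of the summands $\mathcal N_j^*$. Its coordinates are functions $f$ of the required kind. Their coefficients are members of $\cF_{b-1}$ evaluated at $gg_0^{-1}$, and so they are sums of functions $f'$ which depend on fewer than $b$ of the restrictions $g|_O$.
\end{proof}

\end{document}
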